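\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ot}{\overline{\theta}}
\newcommand{\hth}{\hat{\theta}_{\lambda,b}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}

\title{An elementary proof of fast rates in learning\\ with dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AW} gave a sparse oracle inequality with a fast rate for the Gibbs
estimator, under the quadratic loss, when the data form a $\phi$-mixing time
series. Their proof rests on a concentration theorem of \citet{samson}, obtained
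by coupling and transport inequalities. We give a short proof that uses no
concentration theorem as an input. The Bernstein inequality we need comes from
tilting the summands one at a time: the largest second moment met along the way
satisfies a linear inequality, which bounds it. The oracle inequality then follows
from the inequalities of Jensen, H\"older and Markov. The mixing assumption, the
estimator and the temperature are unchanged. The constants are improved, and are
corrected in the two ranges of parameters where the printed bound can fail.
\end{abstract}

\section{Intro}

In the statistical learning approach to time series forecasting, one uses $n$
dependent observations to compete with the best element of a given set of
predictors. An oracle inequality bounds the price of not knowing this element. The
price is of order $1/\sqrt n$ for a general loss. \citet{AW} showed that for the
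quadratic loss it is of order $1/n$, up to the complexity of the model, if the
series is bounded and its $\phi$-mixing coefficients satisfy
$\sum_r\sqrt{\phi_r}<\infty$. Their theorem concerns sparse linear aggregation by
the Gibbs estimator, studied for independent data by \citet{DT} and \citet{AL}. It
was extended to other losses in \citet{ALW}.

The difficult part of this result is a Bernstein inequality: a bound on the Laplace
transform of a dependent sum, in terms of the second moment of one summand, with
constants free of $n$. Leaving aside the spectral methods available for Markov
chains (see \citealp{paulin}), two main approaches have been used.
\begin{itemize}
\item The blocking approach compares distant blocks of observations with
independent ones, see \citet{MPR}, \citet{W10} and \citet{HS}. These inequalities
cover other forms of dependence, but in general they lose a factor that grows with
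$n$, typically a power of $\log n$ under geometric mixing.
\item The transport approach couples whole trajectories, following Marton, derives
a transport--entropy inequality, and passes to the Laplace transform by duality. It
is developed in \citet{samson} and \citet{W15}. It loses no such factor, and it is
the one on which \citet{AW} and \citet{ALW} rely.
\end{itemize}

Here we prove the required inequality directly (Lemma~\ref{bernstein}). We insert
the summands $Y_1,Y_2,\dots$ in the exponential one after the other. While $Y_i$ is
being inserted, the tilted mean of a later variable moves at a speed equal to its
covariance with $Y_i$. The tilt involves only the past, so the mixing assumption
still controls this covariance, in terms of tilted second moments. Applied to
$Y_j^2$, this one estimate bounds these second moments. Applied to $Y_j$, it bounds
the Laplace transform. No coupling, blocks or relative entropy appear anywhere in
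the proof.

Several ingredients are borrowed. Differentiating a log-Laplace transform through
tilted measures is classical; see \citet{catoni03} for independent variables and
Markov chains. Expanding over the past summands, so as to use one dependence
coefficient per lag, is an idea found in \citet{rio} and \citet{delyon}. The
covariance bound is a conditional form of the one of \citet{ib62}. The step that we
have not found in earlier work is the self-bounding of the tilted second moments.
On the statistical side, we keep from \citet{AW} and \citet{AL} the variance
computation and the comparison with a uniform measure on a small ball. The
PAC-Bayesian argument (see \citealp{zhang,catoni07}) is written here as separate
bounds on the numerator and the denominator of the Gibbs measure, as is usual in
the study of posterior concentration \citep{SW,SM}.

Sections~\ref{context} and~\ref{method} recall the setting and the estimator.
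Theorem~\ref{main} is stated in Section~\ref{results}, where it is compared with
the original statement. That statement cannot hold for all the values of the
parameters that it allows, as the examples of Section~\ref{examples} show. After a
brief conclusion, the proof is given in Section~\ref{proofs}. One standard property
of the $\phi$-mixing coefficients is proved in the appendix.

\section{The context}
\label{context}

\subsection{The observation}

The sample $(X_1,\dots,X_n)$ comes from a real stationary process
$(X_t)_{t\in\Z}$ with $|X_t|\le B$. We fix an integer $1\le q<n$ and write $N=n-q$.

\begin{dfn}[$\phi$-mixing coefficients]
For $r\ge0$, let $\phi_r$ be the supremum of $|\P(A'\mid A)-\P(A')|$ over
$A\in\sigma(X_t,t\le0)$ with $\P(A)>0$ and $A'\in\sigma(X_t,t\ge r)$. Let
\[
K^{(n)}_\phi(q)=1+\sum_{r=1}^{n-q}\sqrt{\phi_{\lfloor r/q\rfloor}}.
\]
\end{dfn}

The assumption of \citet{AW} is that a constant $\Phi=\Phi(q)$ bounds
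$K^{(n)}_\phi(q)$ for every $n$. Equivalently,
\begin{equation}
\label{mixing}
1+(q-1)\sqrt{\phi_0}+q\sum_{r\ge1}\sqrt{\phi_r}\le\Phi .
\end{equation}

\subsection{Set of predictors}

Given measurable functions $g_1,\dots,g_p:[-B,B]^q\to[-B,B]$, the predictors are
the functions $f_\theta=\sum_{j=1}^p\theta_jg_j$, $\theta\in\R^p$. For $b>0$ and
$I\subset\{1,\dots,p\}$, let
\[
\Theta(b)=\{\theta\in\R^p:\|\theta\|_1<b\},\qquad
\Theta_I(b)=\{\theta\in\Theta(b):\theta_j=0\text{ for all }j\notin I\}.
\]

\begin{dfn}[Prediction and empirical risks]
Let
\[
R(\theta)=\E\bigl[(X_{q+1}-f_\theta(X_q,\dots,X_1))^2\bigr],\qquad
r(\theta)=\frac1N\sum_{i=q+1}^n(X_i-f_\theta(X_{i-1},\dots,X_{i-q}))^2,
\]
and let $\ot$ minimize $R$ over $\R^p$. The excess risks are
\[
\Delta(\theta)=R(\theta)-R(\ot),\qquad D(\theta)=r(\theta)-r(\ot).
\]
\end{dfn}

Since $f_{\ot}(X_q,\dots,X_1)$ is an orthogonal projection of $X_{q+1}$,
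Pythagoras' theorem gives
\begin{equation}
\label{pyth}
\Delta(\theta)=\E\bigl[(f_\theta-f_{\ot})^2(X_q,\dots,X_1)\bigr].
\end{equation}

\section{Description of the method}
\label{method}

\begin{dfn}[The prior]
Let $\pi_b^I$ be the uniform probability measure on $\Theta_I(b+1)$, which is the
point mass at $0$ if $I=\emptyset$. The prior is the probability measure
\[
\pi_b\propto\sum_{k=0}^{\min(n,p)}2^{-k-1}\binom pk^{-1}\sum_{|I|=k}\pi_b^I .
\]
\end{dfn}

The measure on the right has mass less than $1$, so normalization only increases it.

\begin{dfn}[Gibbs estimator]
For $\lambda>0$, let
\[
\hat\rho_{\lambda,b}({\rm d}\theta)
=\frac{e^{-\lambda r(\theta)}\,\pi_b({\rm d}\theta)}{\int e^{-\lambda r}\dd\pi_b},
\qquad
\hth=\int\theta\,\hat\rho_{\lambda,b}({\rm d}\theta).
\]
\end{dfn}

Both integrals are over $\Theta(b+1)$, which carries the prior. Their domain is
printed as $\Theta(b)$ in \citet{AW}, but the proof given there treats
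$\hat\rho_{\lambda,b}$ as the Gibbs probability measure on all of $\Theta(b+1)$, in
agreement with Definition~4 of \citet{ALW}.

\section{Theoretical results}
\label{results}

Call a pair $(I,\theta)$ \emph{admissible} if
\[
I\subset\{1,\dots,p\},\qquad |I|<\frac{\eta N}{32\Phi(2+b)^2},\qquad
\theta\in\Theta_I(b),
\]
where $\eta$ is the parameter of the theorem below. For $k\ge1$ put
\[
T_k=\frac{pe}{k}\sqrt{\frac{2\eta N}{k}} .
\]
A term with a factor $|I|$ is read as $0$ when $I=\emptyset$.

\begin{thm}[Oracle inequality for the Gibbs estimator]
\label{main}
Suppose that \eqref{mixing} holds and that $\|\ot\|_1<b$. Let $0<\varepsilon<1$,
\[
0<\eta<2\qquad\text{and}\qquad\lambda=\frac{\eta N}{64\Phi(2+b)^2B^2}.
\]
Then, with probability at least $1-\varepsilon$,
\begin{equation}
\label{ours}
\Delta(\hth)\le\inf_{(I,\theta)\text{ admissible}}
\left\{\frac{2+\eta}{2-\eta/3}\,\Delta(\theta)
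+\frac1\lambda\left[\frac32|I|\log T_{|I|}+2\log\frac2\varepsilon\right]\right\}.
\end{equation}
In particular, if $Bb\ge1/2$, then on the same event
\begin{equation}
\label{printed}
\Delta(\hth)\le\inf_{(I,\theta)\text{ admissible}}
\left\{\frac{2+\eta}{2-\eta}\,\Delta(\theta)
+\frac1\lambda\left[|I|\Bigl(B+2\log\bigl(Bb\,T_{|I|}\bigr)\Bigr)
+2\log\frac2\varepsilon\right]\right\}.
\end{equation}
\end{thm}

If $\ot$ has $p_0$ non-zero coordinates and $n$ is large, the choice $\theta=\ot$
gives the rate $p_0\log(pn)/n$.

Inequality~\eqref{printed} is the conclusion of Theorem~1 of \citet{AW}, with its
exact constants. It is stated there for $0<\eta\le16/\Phi$ and all $B,b>0$. We do
not need the condition $\eta\le16/\Phi$. On the other hand, \eqref{printed} is
undefined for $\eta=2$, and Section~\ref{examples} shows that it is false in
general when $\eta>2$ or when $Bb$ is small. The condition $\eta<2$ is implicit in
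the original proof, which divides an inequality by $1-\eta/2$.
Inequality~\eqref{ours} holds for all $B$ and $b$, and it always implies
\eqref{printed} with $Bb$ replaced by $\max(Bb,1/2)$.

\begin{rmk}
Nothing that the original argument establishes is lost when $Bb<1/2$. Before its
constants are simplified, that argument gives
\[
\Bigl(1-\frac\eta2\Bigr)\Delta(\hth)\le\Bigl(1+\frac\eta2\Bigr)\int\Delta\dd\rho
+\frac2\lambda\Bigl(\log\frac1w+\log\frac2\varepsilon\Bigr),
\]
where $\rho$ is uniform on a small ball of $\Theta_I(b+1)$ and $w$ is the weight
\eqref{weight} of that ball. Lemma~\ref{pacbayes} below is stronger than this bound
for all $B$ and $b$.
\end{rmk}

\section{Some examples on the range of the parameters}
\label{examples}

This section is not used in the proof. Let the $X_t$ be independent and uniform on
$\{-B,B\}$, and let $p=q=1$ and $g_1(x)=x$. Then \eqref{mixing} holds with
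$\Phi=1$, and $\ot=0$, $\Delta(\theta)=B^2\theta^2$. Fix $\varepsilon$. As
$\Delta\ge0$, inequality \eqref{printed} fails surely whenever its right-hand side
is negative.

\subsection{Large values of $\eta$}

Take $B=b=1$ and $2<\eta\le16$. The pair $I=\{1\}$, $\theta=1/2$ is admissible for
large $n$. As $n\to\infty$, the corresponding term in \eqref{printed} tends to
$(2+\eta)/(4(2-\eta))<0$.

\subsection{Small values of $Bb$}

Take $\eta=1$, $N=300$ and $B,b\le1$. The pair $I=\{1\}$, $\theta=0$ is admissible.
The corresponding term in \eqref{printed} has the sign of
$B+2\log(Bb\,e\sqrt{600})+2\log(2/\varepsilon)$, which is negative for small $Bb$.

\section{Conclusion}

The fast rate of the Gibbs estimator under $\phi$-mixing needs only a covariance
inequality that remains valid when the past is reweighted. The transport method of
\citet{samson} also gives concentration for convex functions and for suprema of
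empirical processes. We do not recover those results, and the oracle inequality
does not require them.

\section{Proof of Theorem \ref{main}}
\label{proofs}

Lemma~\ref{bernstein} is the Bernstein inequality, and it is the only step that
deals with dependence. Lemma~\ref{risk} applies it to the excess loss.
Lemma~\ref{pacbayes} compares the Gibbs estimator with any fixed measure lying
under the prior. The theorem follows by taking this measure uniform on a small
ball.

\begin{lem}[Bernstein's inequality]
\label{bernstein}
Suppose that \eqref{mixing} holds. Let $Y_i=y(X_i,\dots,X_{i+q})$, where $y$ is
measurable, $|y|\le M$ and $0<2\Phi M<1$. Then
\[
\log\E\exp\Bigl(\sum_{i=1}^NY_i\Bigr)\le
N\,\E[Y_1]+\frac{2\Phi}{1-2\Phi M}\,N\,\E[Y_1^2].
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{bernstein}]
Put $\gamma_d=1$ for $0\le d\le q$ and $\gamma_d=2\sqrt{\phi_{d-q}}$ for $d>q$. The
lemma is trivial if $X_0$ is almost surely constant. Otherwise some
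$A\in\sigma(X_0)$ has $0<\P(A)\le1/2$, and taking $A'=A$ shows that $\phi_0\ge1/2$.
Hence, by \eqref{mixing},
\[
\sum_{d\ge0}\gamma_d=2+(q-1)+2\sum_{r\ge1}\sqrt{\phi_r}\le2\Phi .
\]

For $1\le i\le N$ and $u\in[i-1,i]$, let $S_u=Y_1+\dots+Y_{i-1}+(u-i+1)Y_i$. Write
$\E_u$ and $\Cov_u$ for the expectation and the covariance under the probability
$\P_u$ with density $e^{S_u}/\E[e^{S_u}]$, so that $\E_0=\E$. For a bounded
variable $H$, the functions $\log\E[e^{S_u}]$ and $\E_u[H]$ are continuous on
$[0,N]$, and for $i-1<u<i$,
\begin{equation}
\label{deriv}
\frac{\rm d}{{\rm d}u}\log\E[e^{S_u}]=\E_u[Y_i],\qquad
\frac{\rm d}{{\rm d}u}\E_u[H]=\Cov_u(Y_i,H).
\end{equation}
Define
\[
V=\sup\bigl\{\E_u[Y_j^2]:\ 1\le j\le N,\ 0\le u\le j\bigr\}\le M^2 .
\]

Fix $j\le N$ and let $H$ be either $Y_j$ or $Y_j^2/M$. In both cases
$H^2\le Y_j^2$. We claim that
\begin{equation}
\label{cov}
\Cov_u(Y_i,H)\le\gamma_{j-i}V\qquad\text{for }i-1<u<i\le j .
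\end{equation}
Indeed, $\E_u[Y_i^2]$, $\E_u[H^2]$ and $\E[H^2]$ are all at most $V$. If
$j-i\le q$, then \eqref{cov} is the Cauchy--Schwarz inequality. If $j-i>q$, let
$\F=\sigma(X_t,t\le i+q)$ and $G=\E[H\mid\F]-\E[H]$. As $S_u$ is $\F$-measurable,
conditional expectations given $\F$ are the same under $\P_u$ and under $\P$. As
$Y_i$ is $\F$-measurable too, $\Cov_u(Y_i,H)=\Cov_u(Y_i,G)$. Moreover, applying
$\E_u$ to the inequality of Lemma~\ref{ibragimov} in the appendix,
\[
\E_u[G^2]\le2\phi_{j-i-q}\bigl(\E_u[H^2]+\E[H^2]\bigr)\le\gamma_{j-i}^2V .
\]
So \eqref{cov} follows again from the Cauchy--Schwarz inequality.

Integrating \eqref{cov} with the help of \eqref{deriv}, we get
\begin{equation}
\label{drift}
\E_u[H]\le\E[H]+2\Phi V\qquad\text{for }0\le u\le j .
\end{equation}
Take $H=Y_j^2/M$ in \eqref{drift}, and then the supremum over $j$ and $u$. This gives
\[
V\le\E[Y_1^2]+2\Phi MV,\qquad\text{that is,}\qquad V\le\frac{\E[Y_1^2]}{1-2\Phi M}.
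\]
Now take $H=Y_j$. By \eqref{deriv} and \eqref{drift},
\[
\log\E[e^{S_N}]=\sum_{j=1}^N\int_{j-1}^j\E_u[Y_j]\dd u
\le N\bigl(\E[Y_1]+2\Phi V\bigr).\qedhere
\]
\end{proof}

From now on, the assumptions of Theorem~\ref{main} are in force.

\begin{lem}
\label{risk}
For $\theta\in\Theta(b+1)$ and $|s|\le3$,
\[
\log\E\bigl[e^{s\lambda D(\theta)}\bigr]
\le\Bigl(s+\frac{\eta s^2}6\Bigr)\lambda\Delta(\theta).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{risk}]
Put $L=(2+b)B$, so that $\lambda L^2/N=\eta/(64\Phi)$. We have
$D(\theta)=N^{-1}\sum_{i=1}^N\ell_i$ with
\[
\ell_i=(X_{i+q}-f_\theta)^2-(X_{i+q}-f_{\ot})^2,
\]
the predictors being evaluated at $(X_{i+q-1},\dots,X_i)$. Both residuals lie in
$[-L,L]$, so $|\ell_i|\le L^2$ and $|\ell_i|\le2L|f_\theta-f_{\ot}|$. By
\eqref{pyth}, $\E[\ell_1^2]\le4L^2\Delta(\theta)$. Thus $Y_i=s\lambda\ell_i/N$
satisfies
\[
|Y_i|\le\frac1{8\Phi},\qquad N\,\E[Y_1]=s\lambda\Delta(\theta),\qquad
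N\,\E[Y_1^2]\le\frac{\eta s^2}{16\Phi}\,\lambda\Delta(\theta).
\]
Apply Lemma~\ref{bernstein} with $M=1/(8\Phi)$, for which
$2\Phi/(1-2\Phi M)=8\Phi/3$.
\end{proof}

\begin{lem}[Comparison with a fixed measure]
\label{pacbayes}
Put $a=1-\eta/6$ and $c=1+\eta/2$. Let $\rho$ be a non-random probability measure
such that $\pi_b\ge w\rho$ for some $w>0$. With probability at least
$1-\varepsilon$,
\[
a\lambda\Delta(\hth)\le c\lambda\int\Delta\dd\rho
+\log\frac1w+\frac43\log\frac1\varepsilon .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{pacbayes}]
Let
\[
Z=\int e^{-\lambda D}\dd\pi_b,\qquad
U=\int e^{\lambda(a\Delta-D)}\dd\pi_b,\qquad
W=\int e^{3\lambda(D-c\Delta)}\dd\rho .
\]
By Fubini's theorem and Lemma~\ref{risk} with $s=-1$ and $s=3$, we have $\E[U]\le1$
and $\E[W]\le1$. The density of $\hat\rho_{\lambda,b}$ with respect to $\pi_b$ is
$e^{-\lambda D}/Z$, and $\Delta$ is convex. So Jensen's inequality gives
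\begin{align*}
a\lambda\Delta(\hth)&\le\log\int e^{a\lambda\Delta}\dd\hat\rho_{\lambda,b}
=\log U-\log Z,\\
-\log Z&\le\log\frac1w+\lambda\int D\dd\rho
\le\log\frac1w+c\lambda\int\Delta\dd\rho+\frac13\log W .
\end{align*}
The random part of the resulting bound is
$\log U+\frac13\log W=\frac43\log(U^{3/4}W^{1/4})$. By H\"older's inequality,
$\E[U^{3/4}W^{1/4}]\le1$. By Markov's inequality, $U^{3/4}W^{1/4}\le1/\varepsilon$
with probability at least $1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix an admissible pair $(I,\theta)$ with $k=|I|\ge1$. Admissibility says that
$k<2\lambda B^2$, so $k<n$ and $\delta=\sqrt{k/(2\lambda B^2)}<1$. In terms of
$\delta$,
\begin{equation}
\label{Tk}
T_k=8(2+b)\sqrt\Phi\;\frac{pe}{k\delta}.
\end{equation}
Let $\rho$ be the uniform probability measure on the ball
$\theta+\Theta_I(\delta)$, which is contained in $\Theta_I(b+1)$. Comparing
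volumes, we have $\pi_b\ge w\rho$ with
\begin{equation}
\label{weight}
w=2^{-k-1}\binom pk^{-1}\Bigl(\frac{\delta}{b+1}\Bigr)^k .
\end{equation}
Since $\binom pk\le(pe/k)^k$, $2e\le8$ and $\Phi\ge1$, it follows from \eqref{Tk} that
\[
\log\frac1w\le\log2+k\log\frac{2(b+1)pe}{k\delta}\le\log2+k\log T_k-k .
\]
Next, expand the square in \eqref{pyth} around $\theta$. The linear term has
integral zero because $\rho$ is symmetric about $\theta$, and the quadratic term is
at most $B^2\delta^2=k/(2\lambda)$. As $c\le2$,
\[
c\lambda\int\Delta\dd\rho\le c\lambda\Delta(\theta)+k .
\]
Lemma~\ref{pacbayes} now gives, with probability at least $1-\varepsilon$,
\[
a\lambda\Delta(\hth)\le c\lambda\Delta(\theta)+|I|\log T_{|I|}
+\frac43\log\frac2\varepsilon .
\]
This also holds for $I=\emptyset$: take for $\rho$ the point mass at $0$, and
$w=1/2$.

Divide by $a\lambda$, and note that $c/a=(2+\eta)/(2-\eta/3)$ and $1/a\le3/2$. We
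find that $\P(\Delta(\hth)\le x)\ge1-\varepsilon$ for each of the non-random
numbers $x$ whose infimum is taken in \eqref{ours}. A distribution function is
right-continuous, so the same is true of the infimum. This proves \eqref{ours}.

Finally, \eqref{Tk} shows that $T_k\ge16$, hence
$\frac32\log T_k\le2\log(T_k/2)$. So \eqref{ours} implies \eqref{printed} when
$Bb\ge1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alquier et~al.(2013)]{ALW}
P.~Alquier, X.~Li and O.~Wintenberger.
Prediction of time series by statistical learning: general losses and fast rates.
\emph{Dependence Modeling}, 1:65--93, 2013. Numbering as in arXiv:1211.1847.

\bibitem[Alquier and Lounici(2011)]{AL}
P.~Alquier and K.~Lounici.
PAC-Bayesian bounds for sparse regression estimation with exponential weights.
\emph{Electronic Journal of Statistics}, 5:127--145, 2011.

\bibitem[Alquier and Wintenberger(2012)]{AW}
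P.~Alquier and O.~Wintenberger.
Fast rates in learning with dependent observations. arXiv:1202.4283, 2012.

\bibitem[Catoni(2003)]{catoni03}
O.~Catoni. Laplace transform estimates and deviation inequalities.
\emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 39(1):1--26, 2003.

\bibitem[Catoni(2007)]{catoni07}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}.
IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem[Dalalyan and Tsybakov(2008)]{DT}
A.~Dalalyan and A.~Tsybakov.
Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity.
\emph{Machine Learning}, 72:39--61, 2008.

\bibitem[Delyon(2009)]{delyon}
B.~Delyon. Exponential inequalities for sums of weakly dependent variables.
\emph{Electronic Journal of Probability}, 14:752--779, 2009.

\bibitem[Hang and Steinwart(2015)]{HS}
H.~Hang and I.~Steinwart.
A Bernstein-type inequality for some mixing processes and dynamical systems with
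an application to learning. arXiv:1501.03059, 2015.

\bibitem[Ibragimov(1962)]{ib62}
I.~A. Ibragimov. Some limit theorems for stationary processes.
\emph{Theory of Probability and its Applications}, 7(4):349--382, 1962.

\bibitem[Merlev\`ede et~al.(2009)]{MPR}
F.~Merlev\`ede, M.~Peligrad and E.~Rio.
Bernstein inequality and moderate deviations under strong mixing conditions.
In \emph{High Dimensional Probability V}, IMS Collections 5, pages 273--292, 2009.

\bibitem[Paulin(2015)]{paulin}
D.~Paulin.
Concentration inequalities for Markov chains by Marton couplings and spectral
methods. \emph{Electronic Journal of Probability}, 20(79):1--32, 2015.

\bibitem[Rio(2000)]{rio}
E.~Rio.
In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites
d\'ependantes. \emph{C. R. Acad. Sci. Paris, S\'erie I}, 330:905--908, 2000.

\bibitem[Samson(2000)]{samson}
P.-M. Samson.
Concentration of measure inequalities for Markov chains and $\Phi$-mixing
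processes. \emph{The Annals of Probability}, 28(1):416--461, 2000.

\bibitem[Shen and Wasserman(2001)]{SW}
X.~Shen and L.~Wasserman. Rates of convergence of posterior distributions.
\emph{The Annals of Statistics}, 29(3):687--714, 2001.

\bibitem[Syring and Martin(2020)]{SM}
N.~Syring and R.~Martin.
Gibbs posterior concentration rates under sub-exponential type losses.
arXiv:2012.04505, 2020.

\bibitem[Wintenberger(2010)]{W10}
O.~Wintenberger. Deviation inequalities for sums of weakly dependent time series.
\emph{Electronic Communications in Probability}, 15:489--503, 2010.

\bibitem[Wintenberger(2015)]{W15}
O.~Wintenberger.
Weak transport inequalities and applications to exponential and oracle
inequalities. \emph{Electronic Journal of Probability}, 20, 2015. arXiv:1207.4951.

\bibitem[Zhang(2006)]{zhang}
T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation.
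\emph{IEEE Transactions on Information Theory}, 52(4):1307--1321, 2006.

\end{thebibliography}

\appendix

\section{A conditional form of Ibragimov's inequality}

The following standard estimate is the one behind the covariance inequality of
\citet{ib62}.

\begin{lem}
\label{ibragimov}
Let $\F=\sigma(X_t,t\le m)$, and let $H$ be bounded and
$\sigma(X_t,t\ge m+r)$-measurable. Then, almost surely,
\[
\bigl(\E[H\mid\F]-\E[H]\bigr)^2\le2\phi_r\bigl(\E[H^2\mid\F]+\E[H^2]\bigr).
\]
\end{lem}

\begin{proof}
Let $\mu$ be the law of $H$ and $\mu'$ its conditional law given $\F$. By
stationarity and the definition of $\phi_r$, each Borel set $C$ satisfies
$|\mu'(C)-\mu(C)|\le\phi_r$ almost surely. Letting $C$ range over a countable
algebra that generates the Borel sets, we see that the measure $\nu=|\mu'-\mu|$
almost surely has mass at most $2\phi_r$. Also $\nu\le\mu'+\mu$. By the
Cauchy--Schwarz inequality,
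\[
\Bigl(\int x\dd(\mu'-\mu)\Bigr)^2\le\nu(\R)\int x^2\dd\nu
\le2\phi_r\int x^2\dd(\mu'+\mu).\qedhere
\]
\end{proof}

\end{document}
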